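\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{Property}{Property}
\theoremstyle{definition}
\newtheorem{Comment}{Comment}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ot}{\widetilde O}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Tight Conditional Bounds for Approximating the Geometric Median
with Outliers in Fixed Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Geometric Median problem with outliers asks for a point of $\R^d$ whose total
distance to the $m$ nearest of $n$ given points is minimum. We study its
approximation when $d\ge2$ is fixed and $m=\Omega(n)$. For every fixed $\delta>0$,
we give a randomized $(1+\eps)$-approximation algorithm with running time
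$\Ot(n+\eps^{-d/2-\delta})$. We also prove that, for $\eps=n^{-a}$ with
$2/d<a\le2$, running time $O(\eps^{-d/2+\delta})$ would give an exponential
speedup over exhaustive search for CNF-SAT with clauses of unrestricted width. If
no such randomized speedup exists, then the exponent of the problem is determined
in every dimension $d\ge2$ throughout the range $\eps\ge n^{-2}$, and an exact
solution needs time $n^{d-o(1)}$. Under the same hypothesis, we get the lower bound
$n^{d-o(1)}$ for $m$-Variance, Geometric $2$-Median, and $2$-Means. For $2$-Means,
it matches the classical enumeration of separating hyperplanes.
\end{abstract}

\section{Introduction}
We ask how fast the following problem can be solved to a given accuracy in a space
of fixed dimension. Here and below, $\|\cdot\|$ is the Euclidean norm.\medskip

\noindent\textbf{Geometric Median with outliers.}
The input is a set $X$ of $n$ points in $\R^d$ and an integer $m\le n$. Choose
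$c\in\R^d$ and $S\subseteq X$ with $|S|=m$ so as to minimize
$$cost(S,c)=\sum_{x\in S}\|x-c\|.$$

We write $F(c)$ for the sum of the $m$ smallest distances from $c$ to the input
points and $\OPT$ for the minimum of $F$. The notation $\Ot$ hides powers of
$\log(n/\eps)$.

If $m=n$, then $F$ is convex, and a $(1+\eps)$-approximation takes $\Ot(nd)$
time~\cite{Cohen}. Shenmaier~\cite{Shen} proved that outliers make the problem
strongly NP-hard when $d$ is part of the input. For fixed $d$, he obtained a
$(1+\eps)$-approximation in time $\Ot(n^{d+1}m)$ by computing a median for every
cell of the order-$m$ Voronoi diagram. For moderate accuracy, one can instead try
about $\eps^{-d}$ grid points on a coreset. The coreset of~\cite{FHY} has
$\Ot(\eps^{-2})$ points when at most a quarter of the input are outliers, so this
search takes about $\eps^{-d-2}$ steps.

These results leave the true exponent open in every dimension $d\ge2$. We know of
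no published superlinear lower bound for a given $d$. On the algorithmic side,
methods that follow the Voronoi diagram run into the $k$-set problem: for $d\ge3$,
the maximum size of the diagram of a given order is unknown.\medskip

\noindent\textbf{Related problems.}
In \emph{$m$-Variance}~\cite{AIKS}, the distances in $cost(S,c)$ are squared. In
\emph{Geometric $2$-Median} and \emph{$2$-Means}, we choose two centers and
minimize the sum of the distances, or of the squared distances, from all the
points to their nearest centers. An optimal partition is then one of $O(n^d)$
partitions by a hyperplane~\cite{Inaba}. For $2$-Means, a walk through the dual
arrangement~\cite{EOS} evaluates all of them in time $O(n^d)$, since adjacent
cells differ in one point. Recent lower bounds for Euclidean
clustering~\cite{KM,Plane} concern the growth of the exponent with the number of
centers or with the dimension. For least median of squares regression, lower
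bounds in a given dimension were derived from a conjecture on affine
degeneracy~\cite{EHM}.

The usual sources of such bounds have changed. The 3SUM hypothesis is
false~\cite{AVW}, and so are ETH and the fixed-width form of SETH
(see~\cite{SH,Kundu}). We therefore use formulas of unrestricted width, to which
these refutations are not known to extend; see~\cite{Kundu} for the deterministic
form of the following assumption.\medskip

\noindent\textbf{CNF-SETH.}
There is no $\delta>0$ such that a bounded-error randomized algorithm decides the
satisfiability of every CNF formula $\varphi$ with $N$ variables in time
$2^{(1-\delta)N}|\varphi|^{O(1)}$.\medskip

\noindent\textbf{Our contributions.}
Fix $d\ge2$ and $\delta>0$. Under CNF-SETH, a $(1+\eps)$-approximation cannot be
found in time $O(\eps^{-d/2+\delta})$ for $\eps=n^{-a}$ and any $a\in(2/d,2]$,
even when only $o(n)$ points are outliers (Theorem~\ref{lower}). Unconditionally,
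if $m=\Omega(n)$, a randomized algorithm finds one in time
$\Ot(n+\eps^{-d/2-\delta})$ (Theorem~\ref{upper}). The output has size $m$. So,
under CNF-SETH, the exponent of the problem with $m=\Omega(n)$ and $\eps=n^{-a}$
is exactly
$$\max\{1,\ ad/2\}\qquad\mbox{for all } 0<a\le2.$$
For $\eps<n^{-2}$, the lower bound $n^{d-o(1)}$ persists, but we do not match it.
We also do not determine the complexity for $m=o(n)$.

The reduction represents a formula by a short sum of plane waves. It then places
the points so that the objective function equals a constant plus a tiny multiple
of this sum. The same construction gives the conditional lower bound $n^{d-o(1)}$
for $m$-Variance, Geometric $2$-Median, and $2$-Means (Theorems~\ref{lower}
and~\ref{two}). Thus the exponent of $2$-Means is exactly $d$ under CNF-SETH.

The algorithm never constructs the Voronoi diagram. The balls that contain $m$
input points form a complicated surface, but this surface becomes a hyperplane
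section in the space of gradients of a convex function. This lets us cover it by
nearly as few pieces as a flat surface would need.

\section{The lower bound}
In this section, asymptotic notation refers to $N\to\infty$, and repeated points
are allowed until the last step of the reduction. Real numbers are computed with
$O(N)$ binary digits. All the quantities and Lipschitz constants involved are at
most $2^{O(N)}$, so the rounding errors are negligible.

\subsection{Reduction from CNF-SAT}
Let $e_1,\dots,e_d$ be the standard basis, let $\bar e=(1,\dots,1)/\sqrt d$, and
let $\Omega$ be the set of unit vectors $u$ with $\ip u{\bar e}\ge1/(2\sqrt d)$.
This set contains a spherical neighborhood of each $e_i$.

A \emph{model} is a triple of functions $\Phi(c)$, $g(c,u,b)$, $h(c,u,b)$, where
$c\in\R^d$, $u\in\Omega$, and $b\in\R$, with two properties. First, the functions
are given by fixed formulas with arithmetic operations and square roots, and all
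radicands and denominators are positive at $c=0$, $b=0$. Second, for some
$\kappa>0$ and all $u\in\Omega$,
\begin{equation}\label{model}
\nabla\Phi(0)=0,\qquad\nabla^2\Phi(0)=\kappa\,\mathrm{Id},\qquad
\nabla_c\,g(0,u,0)=0,\qquad h(0,u,0)>0.
\end{equation}
The \emph{kink} of the model is the function
$$\psi(c,u,b)=g(c,u,b)-h(c,u,b)\,|\ip uc-b|.$$

\noindent\textbf{Idea of the reduction.}
Many copies of a few \emph{anchor} points contribute a convex term $M\Phi(c)$ to
the objective. The other points come in pairs, and exactly one point of each pair
is an outlier. A pair contributes a kink, which bends downwards along a hyperplane
of our choice. We distribute the kinks so that they cancel the curvature of
$M\Phi$ almost exactly, and what remains encodes the formula. The next lemma,
proved in Section~2.3, says that this is possible in every model.

\begin{lemma}\label{main}
For every model and every $\gamma>0$, there are $\gamma'>0$ and a randomized
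algorithm with the following properties. Given a CNF formula with $N$ variables
and at most $2^{\gamma'N}$ clauses, it outputs, in time $MN^{O(1)}$, an integer
$M\in[2^{N/d},2^{(1+\gamma)N/d}]$, numbers $\eta=M^{-\Theta(1)}$ and
$T=M\Phi(0)+O(\eta M)$, and $q=O(\eta M)$ pairs
$(u_i,b_i)\in\Omega\times[-2\eta,2\eta]$. With probability at least $0.99$, the
minimum of
$$\Psi(c)=M\Phi(c)+\sum_{i=1}^q\psi(c,u_i,b_i)$$
over $\|c\|\le\eta^{1/3}$ is at most $T$ if the formula is satisfiable and is at
least $T+\Gamma$ otherwise, where $\Gamma=1/(2\eta M)$.
\end{lemma}

For a unit vector $u$ and a number $b$, define the pair of points
$$x^\pm(u,b)=\big(b\pm\sqrt{1+b^2}\,\big)u.$$
Put $D_\pm=\|x^\pm(u,b)-c\|$. Let $p=1$ for Geometric Median with outliers and
$p=2$ for $m$-Variance. The anchors are the $2d$ points $\pm e_i/2$, and
$\Phi(c)$ is the sum of the $p$-th powers of their distances to $c$.

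\begin{Property}\label{pair}
$(a)$ For every $c$, we have $\min\{D_+,D_-\}\le\sqrt{1+\|c\|^2}\le\max\{D_+,D_-\}$.\\
$(b)$ The function $\min\{D_+^p,D_-^p\}$ is the kink of a model with the above
function $\Phi$.
\end{Property}

\begin{proof}
A direct calculation gives
$$D_\pm^2=1+\|c\|^2+2\big(b\pm\sqrt{1+b^2}\,\big)\big(b-\ip uc\big).$$
The factors $b\pm\sqrt{1+b^2}$ have opposite signs, which proves (a). It also
follows that $|D_+^2-D_-^2|=4\sqrt{1+b^2}\,|\ip uc-b|$. So we may take
$g=(D_+^p+D_-^p)/2$, with $h=2\sqrt{1+b^2}/(D_++D_-)$ for $p=1$ and
$h=2\sqrt{1+b^2}$ for $p=2$. The functions $g(c,u,0)$ and $\Phi(c)$ are even in
$c$. Finally, $\kappa=4(d-1)$ for $p=1$ and $\kappa=4d$ for $p=2$.
\end{proof}

\begin{theorem}\label{lower}
Fix $d\ge2$, $a\in(2/d,2]$, and $\delta>0$. Under CNF-SETH, no randomized
algorithm finds a $(1+n^{-a})$-approximate solution of Geometric Median with
outliers, or of $m$-Variance, in $\R^d$ in time $O(n^{ad/2-\delta})$. This holds
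even if $m=(1-o(1))n$ and the coordinates are rational numbers with $O(\log n)$
bits.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{main} with a small $\gamma$. A formula $\varphi$ with more than
$2^{\gamma'N}$ clauses can be decided by exhaustive search in time
$|\varphi|^{O(1)}$, so we assume that it has at most this many. Take $M$ copies of
each anchor and the points $x^\pm(u_i,b_i)$ for $i\le q$. These are $n_0=2dM+2q$
points, and we choose $m_0=n_0-q$ of them.

If $\|c\|\le\eta^{1/3}$, then all the anchors are at distance less than $1$ from
$c$. By Property~\ref{pair}(a), the $m_0$ nearest points are the anchors and the
nearer point of each pair. Their cost is $\Psi(c)$.

If $\|c\|>\eta^{1/3}$, then $\Phi(c)\ge\Phi(0)+\Omega(\eta^{2/3})$ by convexity
and~\eqref{model}. At least $M-q$ copies of each anchor are chosen, so the cost is
at least
$$(M-q)\Phi(c)\ge M\Phi(0)+\Omega(\eta^{2/3}M)>T+\Gamma.$$
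Hence the optimum is at most $T$ for a satisfiable formula and at least $T+\Gamma$
for an unsatisfiable one. Moreover, $\Gamma/T=\Omega(\eta^{-1}n_0^{-2})$, which is
much greater than $n_0^{-2}$.

Replace each point by $\lceil n_0^{2/a-1}\rceil$ copies and multiply $m_0$ by the
same number. This multiplies the optimum by that number too. The new instance has
$n=\Theta(n_0^{2/a})$ points, and $n^{-a}\le n_0^{-2}$. Move the points by at most
$n^{-C}$, where $C$ is a large constant, to make them distinct and to give them
$O(\log n)$-bit coordinates. The optimum changes by $O(n^{1-C})$, so the cost of a
$(1+n^{-a})$-approximate solution still decides the formula.

Since $a>2/d$, the reduction and the supposed algorithm together take time
$O(n_0^{d-\delta'})$, where $\delta'>0$ depends only on $a$, $d$, and $\delta$. As
$n_0=O(2^{(1+\gamma)N/d})$, a small enough $\gamma$ contradicts CNF-SETH.
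\end{proof}

\subsection*{Clustering with two centers}

\begin{theorem}\label{two}
Fix $d\ge2$ and $\delta>0$. Under CNF-SETH, no randomized algorithm finds a
$(1+n^{-2})$-approximate solution of Geometric $2$-Median, or of $2$-Means, in
$\R^d$ in time $O(n^{d-\delta})$, even for $O(\log n)$-bit coordinates.
\end{theorem}

\begin{proof}
For each problem, we construct $O(M)$ points in a bounded region so that the
optimum is $O(M)$ and a gap $\Gamma$ separates the two cases. The proof then ends
as that of Theorem~\ref{lower} with $a=2$.

\emph{Geometric $2$-Median.} Put $y(c)=2(\bar e+c)/\|\bar e+c\|^2$. The anchors
are the points $2\bar e\pm e_i/4$, and $\Phi(c)$ is their total distance to
$y(c)$. The derivative of $y$ at $0$ is twice an orthogonal map, so $\Phi$
satisfies~\eqref{model}. For a pair $(u,b)$, put
$$x=\frac u{\ip u{\bar e}+b},\qquad
\hat x=2\bar e+\frac{2\bar e-x}{4\|2\bar e-x\|}.$$
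We have
$$\|x\|^2-\|x-y(c)\|^2=\frac{4(\ip uc-b)}{(\ip u{\bar e}+b)\,\|\bar e+c\|^2}.$$
Hence $2\min\{\|x\|,\|x-y(c)\|\}+\|\hat x-y(c)\|$ is a kink with $h>0$ and
$g=\|x\|+\|x-y(c)\|+\|\hat x-y(c)\|$. Also $\nabla_c\,g(0,u,0)=0$, because $y(0)$
lies between $x$ and $\hat x$.

Take $M$ copies of each anchor, and two copies of $x$ and one of $\hat x$ for each
pair from Lemma~\ref{main}. Add more copies of the origin than there are other
points. Moving the center that serves these copies to the origin does not increase
the cost, so only the second center $y$ is free. If $y=y(c)$ with
$\|c\|\le\eta^{1/3}$, then the cost is $\Psi(c)$. Every other $y$ is at distance
$\Omega(\eta^{1/3})$ from $2\bar e$, and then the anchors alone cost
$M\Phi(0)+\Omega(\eta^{2/3}M)>T+\Gamma$.

\emph{$2$-Means.} Use the model $\Phi(c)=\sqrt{1+\|c\|^2}$, $g=0$,
$h=1/\ip u{\bar e}$. Write $v^\perp$ for the component of a vector $v$ orthogonal
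to $\bar e$. Take two copies of each point
$x_i=(u_i^\perp+b_i\bar e)/\ip{u_i}{\bar e}$ and $M-q$ copies of each of the two
points $x_0\pm t\bar e$, where
$$x_0=-\frac1{M-q}\sum_{i=1}^qx_i=O(\eta),\qquad t=\frac{T+\Gamma/2}{M-q}=1+O(\eta).$$
These $n=2M$ points form a multiset $X$ with zero sum. For a nontrivial partition
given by signs $s_x=\pm1$, put $y=\sum_xs_xx$ and $k=\sum_xs_x$. Its cost is
\begin{equation}\label{means}
\sum_{x\in X}\|x\|^2-\frac{n\|y\|^2}{n^2-k^2}.
\end{equation}
Let $Z(v,\beta)=\sum_{x\in X}|\ip vx+\beta|$. Then the maximum of $\|(y,k)\|$ over
all sign vectors equals the maximum of $Z$ on the unit sphere of $\R^{d+1}$. For
$\|c\|\le\eta^{1/3}$, the vector $(v,\beta)=(c^\perp-\bar e,\ip c{\bar e})$ has
norm $\Phi(c)$ and satisfies $|\ip v{x_i}+\beta|=-\psi(c,u_i,b_i)$. Hence
\begin{equation}\label{chart}
Z(v,\beta)-n\|(v,\beta)\|=2T+\Gamma-2\Psi(c).
\end{equation}
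If the formula is satisfiable, \eqref{chart} gives signs with
$\|(y,k)\|\ge n+\Gamma/2$. This partition is nontrivial, and~\eqref{means} is at
most $\sum\|x\|^2-n-\Gamma$.

If the formula is unsatisfiable, we claim that $Z\le n$ on the unit sphere, so
that~\eqref{means} is always at least $\sum\|x\|^2-n$. On this sphere,
$Z=n\max\{|\ip v{\bar e}|,|\beta|\}+O(\eta n)$, so only two cases need checking. If
$|\ip v{\bar e}|\ge1-O(\eta)$, then~\eqref{chart} applies to a multiple of
$(v,\beta)$. If $|\beta|\ge1-O(\eta)$, then all the numbers $\ip vx+\beta$ have the
same sign, and $Z=n|\beta|$.
\end{proof}

\subsection{Encoding a formula by plane waves}
We use the following result of Buhrman et al.~\cite{BCWZ}: for
$2^{-N}\le\tau\le1/3$, the OR of at most $N$ bits is approximated within $\tau$ on
all Boolean inputs by a real polynomial of degree $O(\sqrt{N\log(1/\tau)})$. By
symmetrization, this can be taken to be a polynomial in the number of ones, so
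linear programming finds it in polynomial time. The sampling step below is that of
Barron~\cite{Barron}.

\begin{lemma}\label{waves}
For every $\gamma>0$, there are $\gamma'>0$ and a randomized algorithm with the
following properties. Given a CNF formula with $N$ variables and at most
$2^{\gamma'N}$ clauses, it outputs, in time $O(L)$, an integer
$L\in[2^{N/d},2^{(1+\gamma)N/d}]$ and a function
$$V(x)=\alpha_0+\sum_{j=1}^K\alpha_j\cos\big(2\pi\ip{\theta_j}x+\phi_j\big).$$
The numbers $K$, $\sum_{j\ge0}|\alpha_j|$, and $\|\theta_j\|$ are at most
$L^\gamma$, and $\theta_j/\|\theta_j\|=e_1+O(1/N)$. With probability at least
$0.99$, we have $V(x)\le0$ for some $x\in[0,L]^d$ if the formula is satisfiable,
and $V\ge1$ on all of $\R^d$ otherwise.
\end{lemma}

\begin{proof}
Let $\nu$ be the number of clauses, and represent truth values by $\pm1$.
Approximate the indicator that a clause is false within $1/(4\nu)$, and add these
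approximations. We get a multilinear polynomial $P$ of degree at most $\beta N$,
where $\beta=O(\sqrt{\gamma'})$, which is within $1/4$ of the number of false
clauses on $\{\pm1\}^N$. So $|P|\le2\nu$ there, and its coefficients are at most
$2\nu$ in absolute value. If the formula is unsatisfiable, then multilinearity
gives $P\ge3/4$ on the whole of $[-1,1]^N$.

Fix an integer $l>2/\gamma$, and put $B=2^{l+1}$ and
$L=B^{\lceil N/(dl)\rceil}$. Split the variables into blocks of at most $l$, one
block for each base-$B$ digit of each coordinate of an integer point
$x\in[0,L)^d$. To encode an assignment, write a block with binary value $t$ as the
digit $2t$. If this is the digit of $B^k$ in $x_i$, then $x_i/B^{k+1}$ lies in
$[2t/B,(2t+1)/B]$ modulo $1$. These arcs are disjoint. So, for each variable of
the block, there is a continuous piecewise linear function
$\R/\mathbb Z\to[-1,1]$ that recovers the variable from $x_i/B^{k+1}$. The absolute
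values of its Fourier coefficients sum to at most a constant $C_l\ge1$.

Replace this function by its Fej\'er mean of order $Q=(N\nu)^2$. The range
$[-1,1]$ and the bound $C_l$ are preserved, and the values change by
$O(Q^{-1}\log Q)$. Substitute the resulting trigonometric polynomials into $P$ to
get a function $V_1(x)$, which has period $L$ in each coordinate. At a point
encoding a satisfying assignment, $V_1\le1/4+o(1)$. For an unsatisfiable formula,
$V_1\ge3/4$ everywhere.

Expand $V_1$ into exponentials without collecting terms. All the frequencies have
norm at most $NQ$, and the absolute values of the coefficients sum to
$$Z\le2\nu\,C_l^{\beta N}\sum_{j\le\beta N}\binom Nj.$$
We can sample a term with probability proportional to the absolute value of its
coefficient: first choose a monomial of $P$ with the appropriate probability, and
then a term of each factor. This gives an unbiased estimator of $V_1(x)$ of the
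form $Z\cos(2\pi\ip\theta x+\phi)$. Let $V_2$ be the average of $O((Z+1)^2N)$
independent samples. Hoeffding's inequality and a union bound over a net of
$2^{O(N)}$ points in one period give $|V_2-V_1|\le0.05$ everywhere with
probability at least $0.99$. Then $V_3=(V_2-0.35)/0.35$ has the two required
bounds, and the point $x$ in the satisfiable case is an integer point.

It remains to align the frequencies. Let $Z'$ be the sum of the absolute values of
the coefficients of $V_3$, let $t(x)=\cos(2\pi N^2Qx_1)$, and put
$$V=tV_3+(1-t)(Z'+1).$$
At integer points, $V=V_3$. Everywhere, $V\ge\min\{V_3,1\}$, since the expression
is affine in $t\in[-1,1]$. The non-constant terms of $V$ have frequencies
$N^2Qe_1\pm\theta$ with $\|\theta\|\le NQ$.

Finally, $\nu$, $Q$, the number of monomials of $P$, and the bound on $Z$ are all
at most $2^{\gamma''N}$, where $\gamma''\to0$ as $\gamma'\to0$. This gives the
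stated bounds on the parameters and on the running time.
\end{proof}

\subsection{Cancelling the curvature}
We now prove Lemma~\ref{main}. Fix an integer $k$ with
$(1+\frac1{5k})(1+\frac3k)<1+\gamma$, and apply Lemma~\ref{waves} with the
parameter $\frac1{5k}$. Put
$$\eta=L^{-1/k},\quad\Xi=\eta^{-1/5},\quad\Lambda=L/\eta,\quad
M=\lceil L/\eta^3\rceil,\quad A=\eta^3/L^2,\quad J=2k+4.$$
Then $K$, $\sum|\alpha_j|$, and $\|\theta_j\|$ are at most $\Xi$. Also
$\eta^J=o(A)$, $A\Lambda^2=\eta$, and $M\eta^2A\ge2\Gamma$. Constants below may
depend on $d$, $k$, and the model.

\subsection*{A continuous distribution of kinks}
First choose the directions. The powers $\ip uy^j$, with $u$ in any open spherical
cap, span all homogeneous polynomials of degree $j$ in $y$. Indeed, a linear
functional that annihilates them defines a homogeneous polynomial in $u$ that
vanishes on an open cone. So there is a fixed finite set $U_0$ of unit vectors
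close to $e_1$ such that every polynomial of degree at most $J(J+2)$ can be
written as $\sum_{u\in U_0}p_u(\ip uy)$. The univariate polynomials $p_u$ have no
greater degree and depend linearly on the given polynomial.

Complete each vector of $U_0$ and each vector $\theta_j/\|\theta_j\|$ to an
orthonormal basis close to the standard one. Let $U\subset\Omega$ be the union,
with multiplicities, of these $K'=O(\Xi)$ bases.

Substitute $c=\eta y$ and $b=\eta\beta$, where $\|y\|\le\eta^{-2/3}$ and
$|\beta|\le2$. Put $h_u=h(0,u,0)$, and define $R_0$ and $R_u$ by
\begin{align*}
\Phi(\eta y)&=\Phi(0)+\eta^2\big(\tfrac\kappa2\|y\|^2+\eta R_0(y)\big),\\
\psi(\eta y,u,\eta\beta)&=g(0,u,\eta\beta)
+2\eta h_u\big(-\tfrac12|\ip uy-\beta|+\eta R_u(y,\beta)\big).
\end{align*}

\begin{Property}\label{rem}
We have $R_0=O(\|y\|^3)$ and $R_u=O(1+\|y\|^2)$. On the unit ball $\|y\|\le1$, the
following holds.\\
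$(a)$ Up to $O(\eta^J)$, the function $R_0$ is a polynomial of degree at most
$J+2$ with $O(1)$ coefficients.\\
$(b)$ Let $w=O(1)$ on $[-2,2]$ coincide on $[-1,1]$ with a polynomial of degree at
most $j=O(1)$. Then, up to $O(\eta^J)$, the function $\int_{-2}^2R_uw\,d\beta$ is a
polynomial in $y$ of degree at most $j+J+2$ with $O(1)$ coefficients.\\
$(c)$ If $f\in C^2(\R)$ vanishes outside $[-2,2]$, then
$\int_{-2}^2R_uf''\,d\beta=O(\max|f|)$.
\end{Property}

\begin{proof}
The statements on $R_0$ follow from Taylor's theorem. The function $R_u$ is
continuous. On the two sides of the hyperplane $\beta=\ip uy$, it equals
$\eta^{-2}\rho_\pm(\eta y,\eta\beta)$, where
$$\rho_\pm(c,b)=\frac{g(c,u,b)-g(0,u,b)\mp(h(c,u,b)-h_u)(\ip uc-b)}{2h_u}.$$
By~\eqref{model}, the functions $\rho_\pm$ and their gradients vanish at the
origin. This gives the bound on $R_u$. It also shows that, for $\|y\|\le1$, each
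of the two branches has $O(1)$ first and second derivatives, and is within
$O(\eta^J)$ of a polynomial in $(y,\beta)$ of degree at most $J+1$ with $O(1)$
coefficients. For (b), split the integral at $-1$, $\ip uy$, and $1$. For (c),
integrate by parts twice; the derivative of $R_u$ in $\beta$ has one jump, of size
$O(1)$.
\end{proof}

Suppose that the kinks of direction $u$ are spread over $\beta\in[-2,2]$ with
density $M\eta\,w_u(\beta)/(2h_u)$. Then $\Psi(\eta y)$ is replaced by a constant
plus $M\eta^2E(y)$, where
\begin{equation}\label{E}
E(y)=\frac\kappa2\|y\|^2+\eta R_0(y)+\sum_{u\in U}\int_{-2}^2
\Big(-\frac12|\ip uy-\beta|+\eta R_u(y,\beta)\Big)w_u(\beta)\,d\beta.
\end{equation}
We construct the functions $w_u$ in three steps. We use a fixed piecewise
polynomial $C^2$ function $\chi$ that equals $1$ on $[-1,1]$ and vanishes outside
$[-2,2]$, and the identity $\frac12\int|t-\beta|f''(\beta)\,d\beta=f(t)$ for
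compactly supported $f\in C^2(\R)$.\medskip

\emph{Step 1: the main term.} Let $\omega(\beta)=1-(\beta/3)^J$ on $[-2,2]$, so
that $\omega>1/2$. Start with $w_u=\lambda_u\omega$. Choose
$\lambda_u=(1+O(\eta))\kappa/K'$ so that the total mass of the kinks of direction
$u$ is an integer. This is possible because $M\eta/K'=\Omega(1/\eta)$.

Since $\sum_{u\in U}\ip uy^2=K'\|y\|^2$, we have
$$\frac\kappa2\|y\|^2-\frac\kappa{2K'}\sum_{u\in U}\int_{-2}^2|\ip uy-\beta|\,
\omega(\beta)\,d\beta=E_0+W(y),\qquad
W(y)=\frac\kappa{K'}\sum_{u\in U}G(\ip uy).$$
Here $E_0$ is a constant, $G(0)=G'(0)=0$, and $G''(t)$ equals $(t/3)^J$ for $|t|<2$
and $1$ for $|t|>2$. Every basis contains a vector with
$|\ip uy|\ge\|y\|/\sqrt d$. Therefore
\begin{equation}\label{W}
0\le W(y)=O(\|y\|^{J+2})\ \mbox{ for }\|y\|\le1,\qquad
W(y)=\Omega(\|y\|^2)\ \mbox{ for }\|y\|\ge1.
\end{equation}
By Property~\ref{rem}(a,b) and $\sum_u\lambda_u=O(1)$, on the unit ball we have
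$E=E_0+W+\eta P_1+O(\eta^J)$, where $P_1$ is a polynomial of degree at most
$2(J+2)$ with $O(1)$ coefficients.\medskip

\emph{Step 2: corrections.} For $j=1,\dots,J-1$, suppose that
$E=E_0+W+\eta^jP_j+O(\eta^J)$ on the unit ball, where $P_j$ has degree at most
$(j+1)(J+2)$ and $O(1)$ coefficients. Write $P_j(y)=\sum_{u\in U_0}p_u(\ip uy)$,
and add $\eta^j(\chi p_u)''$ to $w_u$ for each $u\in U_0$. The first term of the
integrand in~\eqref{E} then cancels $\eta^jP_j$. By Property~\ref{rem}(b), the
second term contributes $\eta^{j+1}P_{j+1}+O(\eta^J)$ with a polynomial $P_{j+1}$
of the required kind. At the end, $E=E_0+W+O(\eta^J)$ on the unit ball.\medskip

\emph{Step 3: the waves.} For $j\le K$, add $-f_j''$ to the function $w_u$ of the
direction $u=\theta_j/\|\theta_j\|$, where
$$f_j(\beta)=A\alpha_j\chi(\beta)\cos\big(2\pi\Lambda\|\theta_j\|\beta+\phi_j\big).$$
By Property~\ref{rem}(c), this adds $A(V(\Lambda y)-\alpha_0)+O(\eta A\Xi)$ to $E$
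on the unit ball. Hence
\begin{equation}\label{inside}
E(y)=E_0-A\alpha_0+W(y)+AV(\Lambda y)+o(A)\qquad\mbox{for }\|y\|\le1.
\end{equation}

The functions added in Steps 2 and 3 have zero integrals. Their maximum absolute
values sum to $O(\eta+A\Lambda^2\Xi^3)=O(\eta\Xi^3)=o(1/\Xi)$. So every
$w_u$ is $\Omega(1/\Xi)$ on $[-2,2]$, and the total masses are still integers.
Together with the bounds on $R_0$ and $R_u$, the same estimate gives
\begin{equation}\label{outside}
E(y)=E_0+W(y)+o(\|y\|^2)\qquad\mbox{for }1\le\|y\|\le\eta^{-2/3}.
\end{equation}

Suppose that the formula is satisfiable, and let $x$ be the point from
Lemma~\ref{waves}. Then $y=x/\Lambda$ has norm $O(\eta)$, and \eqref{W}
and~\eqref{inside} give $E(y)\le E_0-A\alpha_0+o(A)$. If the formula is
unsatisfiable, then \eqref{W}--\eqref{outside} give
$E(y)\ge E_0-A\alpha_0+A-o(A)$ for all $\|y\|\le\eta^{-2/3}$.

\subsection*{Discretization}
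In the variable $b=\eta\beta$, the kinks of each direction have density
$\Omega(M/\Xi)$ on $[-2\eta,2\eta]$. Cut this segment into intervals of unit mass,
each of length $O(\Xi/M)$. Replace every interval by one kink placed at its center
of mass. This gives $q=O(\eta M)$ pairs $(u_i,b_i)$. The densities are explicit, so
bisection finds each pair in time $N^{O(1)}$.

Fix $c$ and $u$. The function $b\mapsto\psi(c,u,b)$ is $O(1)$-Lipschitz and has a
bounded second derivative except at $b=\ip uc$. The interval containing this point
causes an error $O(\Xi/M)$. Any other interval causes an error of the order of its
squared length, and these errors sum to $O(\eta\Xi/M)$. Over all directions, the
error is $O(\Xi^2/M)=o(M\eta^2A)$, uniformly in $c$.

Thus, for some number $T_0$, the minimum of $\Psi$ is at most $T_0+o(M\eta^2A)$ in
the satisfiable case and at least $T_0+(1-o(1))M\eta^2A$ in the other case.
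By~\eqref{inside}, we have $T_0=\Psi(0)-M\eta^2A\,(V(0)+o(1))$. We can therefore
output $T=\Psi(0)-M\eta^2A\,(V(0)-1/4)$. Lemma~\ref{main} is proved.\hfill$\Box$

\section{A matching approximation scheme}
In this section, $d\ge2$ and $\delta>0$ are fixed, $m=\Omega(n)$, and $\eps$ is
smaller than a suitable constant. We count arithmetic operations, including square
roots and rounding. After the normalization below, the numbers that matter are
bounded by a polynomial in $n/\eps$ and are needed only to inverse polynomial
accuracy, so words of $O(\log(n/\eps))$ bits suffice.

\subsection{The algorithm}
Let $(S^*,c^*)$ be an optimal solution. At least half of the points of $S^*$ are
within $2\,\OPT/m$ of $c^*$. So, with probability $\Omega(1)$, a random input point
$p$ is such a point, and then $\OPT\le F(p)\le3\,\OPT$. If $F(p)=0$, we are done.
Otherwise, scale the input so that $F(p)=3m$. For a successful choice of $p$, we
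get
\begin{equation}\label{norm}
m\le\OPT\le3m,\qquad\|p-c^*\|\le6.
\end{equation}
We list $\Ot(\eps^{-d/2})$ candidate centers and then evaluate $F$ at each of them
in polylogarithmic time. The evaluation is the main difficulty.

\begin{lemma}\label{cand}
In time $\Ot(n+\eps^{-d/2})$, we can list $\Ot(\eps^{-d/2})$ points within distance
$7$ of $p$ such that, if~\eqref{norm} holds, one of them satisfies
$F(c)\le\OPT+\eps n$.
\end{lemma}

\begin{proof}
Let $C$ be a large constant, and let $\xi$ be a power of two of order
$\eps/(C'\log(1/\eps))$, where $C'$ is a larger constant. For each
$t=\xi,2\xi,\dots,8$, divide the space into cubes of side $t$. If a cube contains
$\mu n$ input points with $\mu\ge t/C$, list a $\sqrt{\xi t/\mu}$-net of its
$t$-neighborhood. This net has $O(1+(t\mu/\xi)^{d/2})$ points. For each $t$, there
are at most $C/\xi$ such cubes, and $\sum\mu^{d/2}\le1$. The bound on the size of
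the list follows. Discard the points farther than $7$ from $p$.

Let $\mu_t$ be the fraction of the input points within distance $t$ of $c^*$, and
let $\lambda$ be the maximum of $\mu_t/t$ over the above values of $t$. By
\eqref{norm}, we have $\lambda\ge\mu_8/8=\Omega(1)$. For the maximizing $t$, one of
the at most $3^d$ cubes that meet the ball of radius $t$ about $c^*$ has
$\mu/t\ge\lambda/3^d$. So the list contains a point $c^*+v$ with
$\|v\|^2=O(\xi/\lambda)$.

Since $c^*$ is a median of $S^*$, the functions $\|x-c\|$, $x\in S^*$, have
subgradients at $c^*$ with zero sum. Each of these functions exceeds its
linearization at $c^*+v$ by at most
$\min\{2\|v\|,\|v\|^2/(2\|x-c^*\|)\}$. Grouping the points by their distance from
$c^*$, we get
$$\frac{F(c^*+v)-\OPT}n\le2\|v\|\mu_\xi+\|v\|^2\Big(1+\sum_t\frac{\mu_t}t\Big).$$
As $\mu_\xi\le\min\{1,\lambda\xi\}\le\sqrt{\lambda\xi}$, the right-hand side is
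$O(\xi\log(1/\xi))\le\eps$.
\end{proof}

The next lemma is proved in Section~3.3.

\begin{lemma}\label{oracle}
Let $B$ be a cube of side $1/(100\sqrt d)$, and let $r_0$ be the $m$-th smallest
distance from its center to the input points. Suppose that $1\le r_0=O(n)$. In time
$\Ot(n+\eps^{-d/2-\delta})$, we can build a data structure which, with probability
at least $1-\eps$, returns $F(c)$ within $\eps n$ for every $c\in B$. A query takes
$\Ot(1)$ time.
\end{lemma}

\begin{theorem}\label{upper}
Fix $d\ge2$ and $\delta>0$. If $m=\Omega(n)$, then a randomized algorithm finds a
$(1+\eps)$-approximate solution of Geometric Median with outliers in $\R^d$, with
probability at least $2/3$, in time $\Ot(n+\eps^{-d/2-\delta})$.
\end{theorem}

\begin{proof}
Cover the ball of radius $7$ about $p$ by $O(1)$ cubes as in Lemma~\ref{oracle}.
At the center $c$ of such a cube, $F(c)/m\le r_0\le F(c)\le F(p)+O(m)=O(n)$. Hence
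$r_0\ge1$ if~\eqref{norm} holds; if some cube has $r_0<1$, we abandon this choice
of $p$. Build the data structures, and take the point from Lemma~\ref{cand} with
the least estimated value. With probability $\Omega(1)$, it satisfies
$F(c)\le\OPT+3\eps n=(1+O(\eps))\OPT$. Repeat this $O(1)$ times with independent
choices of $p$, evaluate the resulting centers directly, and output the best one
with its $m$ nearest points. Dividing $\eps$ by a constant completes the proof.
\end{proof}

\subsection{Covering the stable points}
Put $D=d+1$ and $I=[-1,1]^D$. Call the last basis vector $e$ of $\R^D$
\emph{vertical}. A \emph{cell} is a full-dimensional parallelepiped with a vertical
edge, and $tP$ denotes the dilation of a cell $P$ about its center. Consider
affine functions $\ell_i$ on $\R^D$ with weights $w_i>0$. The \emph{mass} of a cell
$P$ is
$$\sum_iw_i\big(\max_P\ell_i-\min_P\ell_i\big),$$
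where the sum is over the functions that vanish somewhere in $P$. Writing $t_+$ for
$\max\{t,0\}$, let
$$H(z)=\sum_iw_i\,\ell_i(z)_+-\mu\ip ez,\qquad
\mbox{where }\mu\in\R\mbox{ and }\sum_iw_i\|\nabla\ell_i\|\le1.$$
Given $\sigma\in(0,1/2)$, call a point $z\in I$ \emph{stable} if
$H(z+te)\ge H(z)-\sigma$ for all $|t|\le1$.

\begin{Comment}
In general, covering the whole cube $I$ by cells of mass $O(\sigma)$ takes about
$\sigma^{-(d+1)/2}$ cells. We show that about $\sigma^{-d/2}$ cells suffice for the
stable points, however complicated their set is. The proof adapts Dudley's
argument for approximating convex bodies~\cite{Dudley}. The cells play the role
that Macbeath regions play in the hierarchies of Arya, da~Fonseca, and
Mount~\cite{AFM}.
\end{Comment}

\begin{lemma}\label{cover}
The stable points can be covered by $O(\sigma^{-d/2}\log(1/\sigma))$ cells $P$ with
the following properties: $P$ contains a ball of radius $\Omega(\sigma)$ about its
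center, $6P\subseteq2I$, and the mass of $6P$ is at most $D\sigma$. The hidden
constants depend only on $d$.
\end{lemma}

\begin{proof}
Call $g$ a \emph{$\sigma$-subgradient} at $z$ if
$H(z')\ge H(z)+\ip g{z'-z}-\sigma$ for all $z'$. These vectors form a compact
convex set inside the unit ball about $-\mu e$. Let $K_z$ be the closed
$\sigma$-neighborhood of this set, and define the norm
$$N_z(v)=\max_{g,g'\in K_z}\ip{g-g'}v,\qquad2\sigma\|v\|\le N_z(v)\le3\|v\|.$$

\emph{Short vectors cross little mass.} For a vector $v$, let $\Sigma_z(v)$ be the
sum of $w_i|\ip{\nabla\ell_i}v|$ over all $i$ with
$|\ell_i(z)|\le|\ip{\nabla\ell_i}v|$. There are subgradients $g_\pm$ at $z\pm v$
with $\ip{g_+-g_-}v=\Sigma_z(v)$. Let $g_0$ be a subgradient at $z$. The tangent
planes given by $g_\pm$ pass below $H(z)$ by at most
$\pm\ip{g_\pm-g_0}v\le\Sigma_z(v)$. Hence $g_0+t(g_\pm-g_0)$ are
$\sigma$-subgradients at $z$ for $t=\min\{1,\sigma/\Sigma_z(v)\}$. It follows that
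\begin{equation}\label{cross}
N_z(v)\ge\min\{\Sigma_z(v),\sigma\}.
\end{equation}

\emph{If $z$ is stable, then $K_z$ contains a vector with last coordinate $0$.} Let
$z^*=z+t^*e$ minimize $H$ over $|t^*|\le1$. There is a subgradient $g$ at $z^*$
whose last coordinate $s$ either is zero or satisfies $st^*=-|s|$ with $|t^*|=1$.
In both cases, $|s|\le H(z)-H(z^*)\le\sigma$, and the corresponding tangent plane
passes below $H(z)$ by $H(z)-H(z^*)-|s|\le\sigma$. So $g-se\in K_z$.

\emph{A central point at one of few heights.} Let $z$ be stable, and put
$\gamma=1/(2D+2)$. The centroid $g^*$ of the convex body $K_z$ satisfies
$g^*+2\gamma(K_z-K_z)\subseteq K_z$, by the classical inclusion
$g^*-K_z\subseteq D(K_z-g^*)$. Let $\omega$ be the largest power of two not
exceeding $\gamma N_z(e)$. Adding a vector of $\gamma(K_z-K_z)$ to $g^*$, we obtain
a point $g(z)$ whose last coordinate is an integer multiple of $\omega$ and for
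which
\begin{equation}\label{central}
g(z)+\gamma(K_z-K_z)\subseteq K_z.
\end{equation}
By the previous paragraph, this last coordinate is at most $N_z(e)=O(\omega)$ in
absolute value. Since $2\sigma\le N_z(e)\le3$, it takes only $O(\log(1/\sigma))$
values as $z$ ranges over the stable points.

\emph{Classes.} Let $\hat v$ denote the first $d$ coordinates of $v$. Put two
stable points $z,z'$ into one class if $g(z)$ and $g(z')$ have the same last
coordinate, and the points $\hat z+\hat g(z)$ and $\hat z'+\hat g(z')$ lie in the
same cube of a grid with step $\sqrt\sigma$. These points are bounded, so there are
$O(\sigma^{-d/2}\log(1/\sigma))$ classes.

Let $z,z'$ be in one class and $v=z'-z$. The definition of $\sigma$-subgradients
gives $\ip{g'-g}v\ge-2\sigma-2\sigma\|v\|$ for all $g\in K_z$ and $g'\in K_{z'}$.
By~\eqref{central}, we may take $g'=g(z')$ and a point $g$ with
$\ip gv=\ip{g(z)}v+\gamma N_z(v)$. The last coordinates of $g(z)$ and $g(z')$
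cancel, so
$$\gamma N_z(v)\le\ip{\hat g(z')-\hat g(z)}{\hat v}+O(\sigma)
\le\tfrac14\|\hat g(z')-\hat g(z)+\hat v\|^2+O(\sigma)=O(\sigma).$$

\emph{Cells.} For a class $Z$, let $C$ be the closed convex hull of $Z-Z$ and the
ball of radius $\sigma$ about the origin. Then $N_z(v)=O(\sigma)$ for all $z\in Z$
and $v\in C$. By John's theorem, there is a cell $\Pi$ centered at the origin with
$C\subseteq\Pi\subseteq O(1)\cdot C$, because an ellipsoid has conjugate axes one
of which is vertical. A translate of $\Pi$ contains $Z$. Cut it into $k^D$
translates of $\Pi/k$, where $k$ is a large constant, and keep those that meet $Z$.

Let $P$ be one of them, let $z\in P\cap Z$, and let $v_1,\dots,v_D$ be the edge
vectors of $6P$. By the choice of $k$, we have $N_z(Dv_j)<\sigma$ for all $j$.
Hence $\|Dv_j\|<1/2$ and $6P\subseteq2I$. Also $\Sigma_z(Dv_j)<\sigma$
by~\eqref{cross}. If $\ell_i$ vanishes in $6P$, then
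$$|\ell_i(z)|\le\max_{6P}\ell_i-\min_{6P}\ell_i\le\max_j|\ip{\nabla\ell_i}{Dv_j}|.$$
So the mass of $6P$ is at most $\sum_j\Sigma_z(Dv_j)\le D\sigma$.
\end{proof}

\begin{Property}\label{split}
Let $\sigma$ be a sufficiently small constant with $1/\sigma$ an integer, and
divide $I$ into boxes of side $\sigma^2$. In time linear in the number of functions
$\ell_i$, we can assign to each box one of the following.\\
$(a)$ A number $t\in[-1,1]$ such that $H(z+te)\le H(z)-\sigma/2$ for all $z$ in the
box.\\
$(b)$ A cell $P'$ containing the box such that $2P'\subseteq2I$ and the mass of
$2P'$ is at most $D\sigma$.\\
Only $O(\sigma^{-d/2}\log(1/\sigma))$ distinct cells are used.
\end{Property}

\begin{proof}
For the center $z$ of each box, minimize $H(z+te)$ over $|t|\le1$ by weighted
selection. If $z$ is not stable, then the minimizer satisfies (a), since
$H(z+te)-H(z)$ is $2$-Lipschitz in $z$.

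Otherwise, $z$ lies in a cell $P$ from Lemma~\ref{cover}. As $P$ contains a ball of
radius $\Omega(\sigma)$ about its center, $2P$ contains the box. For the same
reason, there is a cell $P'$ with $2P\subseteq P'\subseteq3P$ whose center and edge
vectors have coordinates in $\sigma^2\mathbb Z$. This cell satisfies (b). There are
only constantly many cells of this form in $2I$. We compute the masses of their
doubles and find a smallest suitable family by exhaustive search.
\end{proof}

\subsection{Evaluation of the objective}
We now prove Lemma~\ref{oracle}. Move the center of $B$ to the origin, and put
$$G(c,r)=mr-\sum_{x\in X}(r-\|x-c\|)_+.$$
This function is concave and $n$-Lipschitz in $r$. Its maximum over $r$ is $F(c)$
and is attained at the $m$-th smallest distance from $c$, which lies in
$[r_0-\|c\|,r_0+\|c\|]$.

Replace $r$ by the coordinate $s=(r^2-r_0^2-\|c\|^2)/(2r_0)$, and write $z=(c,s)$.
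The above segment becomes $|s|\le\|c\|$, so we work in the cell
$P_0=B\times[-\frac1{200},\frac1{200}]$. The function
$$\ell_x(z)=\frac{r^2-\|x-c\|^2}{2r_0}=s+\frac{\ip xc}{r_0}+\frac{r_0^2-\|x\|^2}{2r_0}$$
is affine in $z$, and
\begin{equation}\label{hinge}
(r-\|x-c\|)_+=\ell_x(z)_+\cdot\frac{2r_0}{r+\|x-c\|}.
\end{equation}
On $2P_0$, we have $r/r_0\in[0.98,1.02]$. If $\ell_x$ vanishes in $2P_0$, then
$\|x\|/r_0\in[0.97,1.03]$. Hence, with unit weights, the mass of $2P_0$ is at most
$n$. Each cell $P$ has \emph{local coordinates} in which it is the cube $I$ and
the vertical direction is preserved.

We need two tools. The first is the tree code of Barnes and Hut~\cite{BH} with
expansions of high order, as in~\cite{GR}.

\begin{Property}\label{tree}
Suppose that $k\le\Delta$ points have norms at most $\Delta$ and positive weights
with sum at most $\Delta$. After preprocessing in time $k\log^{O(1)}\Delta$, the sum
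$\sum_xw_x\|x-c\|$ can be evaluated within $1/\Delta$, for any $\|c\|\le\Delta$, in
time $\log^{O(1)}\Delta$.
\end{Property}

\begin{proof}
Build a quadtree down to side $\Delta^{-3}$. In each nonempty cube, store the
weighted moments of its points up to degree $O(\log\Delta)$. A query splits the
points among $O(\log\Delta)$ cubes, each of which either is a leaf or has diameter
at most a quarter of its distance from $c$. In a leaf, move the points to the
center. In the other cubes, the Taylor series of $\|x-c\|$ about the center
converges geometrically, so the stored moments give the required accuracy.
\end{proof}

The second tool is stratified sampling, as used for zonoids by Bourgain,
Lindenstrauss, and Milman~\cite{BLM}. It is efficient enough here because the
functions $\ell_x$ form a family of dimension $d$ rather than $d+1$.

\begin{Property}\label{sample}
Let $P$ be a cell with $2P\subseteq2P_0$. Let $Y\subseteq X$ be a weighted set such
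that each $\ell_x$, $x\in Y$, vanishes in $2P$, and the mass of $2P$ is at most $W$.
Let $2\le W/\tau\le\eps^{-O(1)}$. In time $\Ot(|Y|+(W/\tau)^{d/2})$, we can replace
$Y$ by a reweighted subset of size $\Ot((W/\tau)^{d/2})$ with the same mass. With
probability at least $1-\eps^C$, for any prescribed constant $C$, the sum
$\sum_xw_x(r-\|x-c\|)_+$ changes by at most $\tau$ everywhere on $2P$.
\end{Property}

\begin{proof}
Let $o_x=\max_{2P}\ell_x-\min_{2P}\ell_x$. The \emph{signature} of $x$ consists of
$x/r_0$ and the coefficients of $\ell_x/o_x$ in the local coordinates of $P$. It is
a bounded vector. By~\eqref{hinge}, the function $f_x(z)=(r-\|x-c\|)_+/o_x$ is
$O(1)$-Lipschitz both in the signature and in the local coordinates of $z$.

Group the points according to a grid of step $\zeta$ in the space of signatures.
The coefficients of $\ell_x$ are polynomials in $x$ of degree at most $2$, and
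$o_x$ is a multiple of the sum of the absolute values of $D$ of them. So the group
of $x$ is determined by the signs of $O(1/\zeta)$ polynomials of degree at most $2$
in $d$ variables. Such a family has $O(\zeta^{-d})$ sign patterns~\cite{PR}.

From a group of mass $W'=\sum w_xo_x$, draw $k=\lceil W'/(W\zeta^d)\rceil$
independent points with probabilities $w_xo_x/W'$, and give each drawn point the
weight $W'/(ko_x)$. This preserves the mass and gives an unbiased estimator of the
sum. There are $O(\zeta^{-d})$ samples, and at a fixed $z$ the contribution of each
varies in an interval of length $O(W\zeta^{d+1})$. By Hoeffding's inequality and a
net of $\eps^{-O(1)}$ points in $2P$, the error is
$O(W\zeta^{1+d/2}\sqrt{\log(1/\eps)})$ with the required probability. Thus
$\Ot((W/\tau)^{2d/(d+2)})$ samples suffice, and $2d/(d+2)\le d/2$ for $d\ge2$.
\end{proof}

\subsection*{The data structure}
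Choose the constant $\sigma$ so small that $\lambda=D\sigma<1/2$ and the number of
cells in Property~\ref{split} is at most $\lambda^{-d/2-\delta}$. Put
$W_j=\lambda^jn$, and let $J=O(\log(1/\eps))$ be the least $j\ge0$ with
$\sigma W_j<2\eps n$. Let $T=\lceil\log_{3/2}(1/\eps)\rceil$ and
$\tau=\eps n/(10T)$.

We build a tree of cells of depth $J$ with root $P_0$. A node $P$ of depth $j$
stores a weighted set $Y_P$, for which $2P$ has mass at most $W_j$, and represents
a function
$$G_P(z)=\Phi_P(c)+m_Pr-\sum_{x\in Y_P}w_x(r-\|x-c\|)_+,$$
where $\Phi_P$ is a weighted sum of distances.

A node is obtained from the function of its parent, or from $G$ in the case of the
root, as follows. Delete the points with $\ell_x<0$ on $2P$. Delete also the points
with $\ell_x>0$ on $2P$, subtracting $w_x$ from the coefficient of $r$ and adding
$w_x\|x-c\|$ to the first term. These operations do not change the function on
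$2P$. Then apply Property~\ref{sample} to the remaining points, with $W=W_j$ and
error $\tau/(2J+2)$.

To get the children of a node of depth $j<J$, apply Property~\ref{split}, in the
local coordinates of $P$, to the function
$$H_P=\frac1{W_j}\Big(\sum_{x\in Y_P}w_x\,\ell_x(z)_+-m_Ps\Big).$$
The bound on the mass of $2P$ gives the normalization required in Section~3.2. Each
resulting cell $P'$ satisfies $2P'\subseteq2P$, and $2P'$ has mass at most
$W_{j+1}$. The tree has $\eps^{-O(1)}$ nodes. So, with probability at least
$1-\eps$, we have $|G_P-G|\le\tau/2$ on $2P$ for all nodes $P$.

At each node, preprocess by Property~\ref{tree} the points that were moved into
$\Phi_P$ at this node. Their norms are $O(r_0)=O(n)$. Their weights are bounded by
a polynomial in $n/\eps$, because $\partial\ell_x/\partial s=1$ and the vertical
edge of a cell shrinks by at most a constant factor per level. Summing along the
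path from the root, we can evaluate $\Phi_P$ within $\tau/2$ in time $\Ot(1)$.

There are at most $\lambda^{-j(d/2+\delta)}$ nodes of depth $j$, and each stores
$\Ot((\lambda^j/\eps)^{d/2})$ points. The work needed to create the children of a
node is nearly linear in this bound. Since $\lambda^J=\Omega(\eps)$, the total time
is $\Ot(n+\eps^{-d/2-\delta})$. A leaf stores only $\Ot(1)$ points.

\subsection*{Queries}
Given $z\in P_0$, descend from the root, each time using the box of
Property~\ref{split} that contains $z$. If we reach a leaf $P$, we evaluate
$G_P(z)$ and so obtain $G(z)$ within $\tau$.

Otherwise, case (a) occurs at a node $P$ of depth $j<J$, and we learn a direction,
up or down. Moving vertically from $z$ in this direction inside $2P$, we can
decrease $H_P$ monotonically by at least $\sigma/2$. Along a vertical line,
$$\frac{\partial G_P}{\partial r}=m_P-\sum_{x\in Y_P:\ \ell_x>0}w_x
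=-W_j\frac{\partial H_P}{\partial s},\qquad\frac{dr}{ds}=\frac{r_0}r>0.9.$$
So this move increases $G_P$ by at least $\sigma W_j/3\ge2\eps n/3$. It therefore
increases $G$ by more than $\eps n/2$.

To estimate $F(c)$, perform $T$ steps of ternary search on the segment
$r\in[r_0-\|c\|,r_0+\|c\|]$. In each step, query the two trisection points. If one
of them yields a direction, discard the part of the segment on the opposite side of
that point. By concavity, this does not change the maximum of $G$ on the segment.
If both yield values, discard the outer third next to the smaller value. By
concavity, this lowers the maximum by at most $2\tau$.

The final segment has length at most $\eps/100$. So each of its points satisfies
$$G\ge F(c)-2\tau T-\eps n/100>F(c)-\eps n/2.$$
A query at such a point cannot yield a direction, so it yields a value. This value
is within $\eps n/2+\tau\le\eps n$ of $F(c)$, and the whole search takes $\Ot(1)$
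time. Lemma~\ref{oracle} is proved.\hfill$\Box$

\begin{thebibliography}{99}
\bibitem{AIKS} A. Aggarwal, H. Imai, N. Katoh, S. Suri. Finding $k$ points with
minimum diameter and related problems. J. Algorithms 12 (1991), 38--56.
\bibitem{AVW} J. Alman, V. Vassilevska Williams. Truly subquadratic 3SUM and truly
subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783 (2026).
\bibitem{AFM} S. Arya, G.D. da Fonseca, D.M. Mount. Near-optimal $\eps$-kernel
construction and related problems. Proc. SoCG 2017.
\bibitem{BH} J. Barnes, P. Hut. A hierarchical $O(N\log N)$ force-calculation
algorithm. Nature 324 (1986), 446--449.
\bibitem{Barron} A.R. Barron. Universal approximation bounds for superpositions of
a sigmoidal function. IEEE Trans. Inform. Theory 39 (1993), 930--945.
\bibitem{BLM} J. Bourgain, J. Lindenstrauss, V. Milman. Approximation of zonoids by
zonotopes. Acta Math. 162 (1989), 73--141.
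\bibitem{BCWZ} H. Buhrman, R. Cleve, R. de Wolf, C. Zalka. Bounds for small-error
and zero-error quantum algorithms. Proc. FOCS 1999, 358--368.
\bibitem{Cohen} M.B. Cohen, Y.T. Lee, G. Miller, J. Pachocki, A. Sidford. Geometric
median in nearly linear time. Proc. STOC 2016, 9--21.
\bibitem{Dudley} R.M. Dudley. Metric entropy of some classes of sets with
differentiable boundaries. J. Approx. Theory 10 (1974), 227--236.
\bibitem{EOS} H. Edelsbrunner, J. O'Rourke, R. Seidel. Constructing arrangements of
lines and hyperplanes with applications. SIAM J. Comput. 15 (1986), 341--363.
\bibitem{EHM} J. Erickson, S. Har-Peled, D.M. Mount. On the least median square
problem. Discrete Comput. Geom. 36 (2006), 593--607.
\bibitem{Plane} Exact Euclidean $k$-means: faster in the plane, hard beyond it.
arXiv:2612.26377 (2026).
\bibitem{FHY} Z. Fang, L. Huang, R. Yang. Coreset for robust geometric median:
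eliminating size dependency on outliers. arXiv:2510.24621 (2025).
\bibitem{GR} L. Greengard, V. Rokhlin. A fast algorithm for particle simulations.
J. Comput. Phys. 73 (1987), 325--348.
\bibitem{Inaba} M. Inaba, N. Katoh, H. Imai. Applications of weighted Voronoi
diagrams and randomization to variance-based $k$-clustering. Proc. SoCG 1994,
332--339.
\bibitem{KM} Karthik C.S., D. Minzer. Almost optimal lower bounds under Almost ETH
for approximating Euclidean $k$-means. arXiv:2611.14892 (2026).
\bibitem{Kundu} M. Kundu, F. Panolan, S. Saurabh, J. Xue, M. Zehavi. After ETH:
foundations of subexponential parameterized algorithms. arXiv:2612.03668 (2026).
\bibitem{SH} MIT Hardness Group, J. Brunner, E.D. Demaine, F. Frei, T. Gomez,
M. Hecher, J. Li, J. Lynch. ETH is dead, long live SH. arXiv:2611.02650 (2026).
\bibitem{PR} R. Pollack, M.-F. Roy. On the number of cells defined by a set of
polynomials. C. R. Acad. Sci. Paris 316 (1993), 573--577.
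\bibitem{Shen} V. Shenmaier. On the complexity of the geometric median problem with
outliers. arXiv:2112.00519 (2021).
\end{thebibliography}

\end{document}
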